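# A SHORT PROOF OF THE MULTIPLIER THEOREM FOR N-STAGE STOCHASTIC CONVEX PROGRAMS WITH LAMINARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

When decisions alternate with observations, a constraint on the final outcome also restricts the early decisions, since they must leave room for everything that can still happen. We consider this situation in the model of Rockafellar [1].

At stage $k=1,\dots,N$, a vector $\xi_k\in R^{\nu_k}$ is observed and a vector $u_k\in R^{n_k}$ is chosen. Write $\xi=(\xi_1,\dots,\xi_N)$ and $u=(u_1,\dots,u_N)\in R^n$. A superscript $k$ denotes the first $k$ blocks, so that $\xi^k=(\xi_1,\dots,\xi_k)$ and $S^k=\{\xi^k\mid \xi\in S\}$. The law $\sigma$ of $\xi$ has compact support $\Xi$. The decisions cost $f_0(\xi,u)$ and must lie in

$$D(\xi)=\{u\in X\mid f_i(\xi,u)\le 0,\ i=1,\dots,m\}.\tag{1}$$

Throughout, $X$ is nonempty, compact and convex, and every $f_i(\xi,\cdot)$ is finite and convex on $R^n$. For each $u$, the function $f_0(\cdot,u)$ is Borel and $\sigma$-summable, and $f_1(\cdot,u),\dots,f_m(\cdot,u)$ are continuous.

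A *rule* is a bounded function on $\Xi$ of the form

$$x(\xi)=(x_1(\xi^1),\dots,x_N(\xi^N)),\tag{2}$$

with each $x_k$ Borel. Its expected cost is $\Phi(x)=\int f_0(\xi,x(\xi))\,\sigma(d\xi)$. The problem is:

$(P)$ minimize $\Phi(x)$ over the rules with $x(\xi)\in D(\xi)$ for all $\xi\in\Xi$.

Our purpose is to give a short and complete proof of the main theorem of [1], which Rockafellar obtained with Wets. It assumes that $\sigma$ is *laminary* (defined below), that $X$ has an interior point, and that the inequalities in (1) can be met almost surely with uniform slack. It asserts that $(P)$ then has a solution and has measures as Lagrange multipliers. Moreover, the optimal value does not change if the constraints are imposed only almost surely, or if the rules must be continuous.

In [1] this is deduced, in outline, from two duality theorems and an approximation theorem. For the last, which is the hard part, the reader is sent to Proposition 7 and the proof of Theorem 2 in the 24-page paper [2]. The fuller treatment is [3], and I know of no later proof. As I recall, [2] uses dynamic programming on normal integrands together with measurable and continuous selection theorems. I have not been able to recheck the texts of [2] and [3], and nothing below depends on them.

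Here the hard part is done by one explicit map, which corrects a proposed decision by one proximal step per stage. With parameter $t=0$ it repairs a rule on a null set, and with $t>0$ it produces continuous rules. No selection theorems, conditional expectations or perturbational duality are needed, and a single minimax argument serves all three dual problems.

The ingredients have their own history. The auxiliary problems, laminarity and the argument for Theorem 1 come from [1] and [2]. Optimal multipliers are obtained as limits of maximizing sequences, for two stages and in $(\mathcal L^\infty)^*$, in [4]. Recursion (6) is a numerical form of the induced constraints of stochastic programming and of the minimax reachability recursion of [5]. The proximal map is Moreau's [6], and its limit as $t\downarrow0$ is Tikhonov regularization. Correcting an action so as to preserve future feasibility is known in control as a safety filter [7]. What is offered as new is their combination in the proof of Theorem 3 and the resulting short route to Theorem 4.

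Fix a cube $B=B_1\times\dots\times B_N$, centered at $0$ and containing $X$. Projecting each $x_k$ onto $B_k$ does not alter a rule where its value is in $X$, so we take all rules to have values in $B$. "Almost every" refers to $\sigma$ unless another measure is named.

Let $\mathcal X$ be the set of rules with values in $X$, and let $\mathcal Y$ be the set of $m$-tuples of finite nonnegative Borel measures on $\Xi$. For a rule $x$ and $y\in\mathcal Y$, put

$$L(x,y)=\Phi(x)+\sum_{i=1}^m\int f_i(\xi,x(\xi))\,y_i(d\xi).\tag{3}$$

The functions $f_1,\dots,f_m$ are jointly continuous, being finite and convex in $u$ and continuous in $\xi$ [8, Theorem 10.7]. The function $f_0$ is jointly Borel. If $M(\xi)$ is its largest value at a vertex of $B$, then $M$ is summable, and convexity gives $2f_0(\xi,0)-M(\xi)\le f_0(\xi,u)\le M(\xi)$ on $B$. Thus $L$ is finite, convex in $x$ and affine in $y$. By dominated convergence,

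$$L(x^{(j)},y)\to L(x,y)\quad\text{if } x^{(j)}\to x \text{ almost everywhere for } \sigma+y_1+\dots+y_m.\tag{4}$$

The dual problem is:

$(D)$ maximize $g(y)=\inf_{x\in\mathcal X}L(x,y)$ over $y\in\mathcal Y$.

For $x\in\mathcal X$ and $y\in\mathcal Y$ we have

$$g(y)\le L(x,y)\le\sup_{y'\in\mathcal Y}L(x,y')=\begin{cases}\Phi(x)&\text{if } x \text{ is feasible for }(P),\\ +\infty&\text{otherwise,}\end{cases}\tag{5}$$

since a large point mass can be placed where a constraint fails. In particular $\sup(D)\le\inf(P)$.

Two further pairs of problems enter the theorem. Let $\mathcal X_{\mathcal L}$ consist of the rules with values in $X$ almost everywhere, and $\mathcal X_{\mathcal C}$ of the continuous rules in $\mathcal X$. Let $\mathcal Y_{\mathcal L}$ consist of the $y\in\mathcal Y$ that are absolutely continuous with respect to $\sigma$.

$(P_{\mathcal L})$ minimize $\Phi(x)$ over the rules with $x(\xi)\in D(\xi)$ for almost every $\xi$;

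$(D_{\mathcal L})$ maximize $g_{\mathcal L}(y)=\inf_{x\in\mathcal X_{\mathcal L}}L(x,y)$ over $y\in\mathcal Y_{\mathcal L}$;

$(P_{\mathcal C})$ minimize $\Phi(x)$ over the continuous rules feasible for $(P)$;

$(D_{\mathcal C})$ maximize $g_{\mathcal C}(y)=\inf_{x\in\mathcal X_{\mathcal C}}L(x,y)$ over $y\in\mathcal Y$.

(In [1], $\mathcal X_{\mathcal L}$ is printed with $D(\xi)$ in place of $X$, although formula (15) there requires $X$. On the printed reading, $\sup(D_{\mathcal L})=\inf(P_{\mathcal L})$ is immediate from $y=0$, so the main theorem holds on both readings.)

We use Fan's minimax theorem [9] in the following form. Let $K$ be a nonempty compact convex set in a Hausdorff locally convex space, and let $Y$ be a nonempty convex set. If $F:K\times Y\to R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_YF=\sup_Y\min_KF$.

**THEOREM 1.** *If $(P_{\mathcal L})$ is feasible, then $\min(P_{\mathcal L})=\sup(D_{\mathcal L})$, and this value is finite.*

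*Proof.* Regard $\mathcal X_{\mathcal L}$ as a bounded convex subset of $\mathcal L^2(\sigma;R^n)$. It is closed, because a convergent sequence has an almost everywhere convergent subsequence, and the coordinatewise upper limit of a sequence of rules is a rule. Hence it is weakly compact.

For $y\in\mathcal Y_{\mathcal L}$, the convex function $L(\cdot,y)$ is norm continuous on $\mathcal X_{\mathcal L}$ by (4), hence weakly lower semicontinuous. The supremum of $L(x,\cdot)$ over $\mathcal Y_{\mathcal L}$ is $\Phi(x)$ if $x$ is feasible for $(P_{\mathcal L})$. Otherwise it is $+\infty$, as one sees from multiples of $\sigma$ restricted to the set where a constraint fails. Apply the minimax theorem. ∎

Call $(P_{\mathcal L})$ *strictly feasible* if there are $\tilde x\in\mathcal X_{\mathcal L}$ and $\varepsilon>0$ such that $f_i(\xi,\tilde x(\xi))\le-\varepsilon$ almost everywhere for $i=1,\dots,m$. Theorem 1 then already supplies a candidate for the multiplier.

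**THEOREM 2.** *If $(P_{\mathcal L})$ is strictly feasible, there is $\bar y\in\mathcal Y$ with $g_{\mathcal C}(\bar y)\ge\min(P_{\mathcal L})$.*

*Proof.* Take $y^{(j)}\in\mathcal Y_{\mathcal L}$ with $g_{\mathcal L}(y^{(j)})\to\min(P_{\mathcal L})$. Since

$$g_{\mathcal L}(y^{(j)})\le L(\tilde x,y^{(j)})\le\Phi(\tilde x)-\varepsilon\sum_i y_i^{(j)}(\Xi),$$

the total masses are bounded. As $\Xi$ is compact, we may assume that $y^{(j)}$ converges weak* to some $\bar y\in\mathcal Y$. For $z\in\mathcal X_{\mathcal C}$, the functions $f_i(\xi,z(\xi))$ with $i\ge1$ are continuous. Therefore

$$L(z,\bar y)=\lim_j L(z,y^{(j)})\ge\lim_j g_{\mathcal L}(y^{(j)})=\min(P_{\mathcal L}).\qquad∎$$

It remains to compare the three classes of rules, and this is where the condition on $\sigma$ enters. For $a\in\Xi^k$, let $\Gamma_k(a)=\{\xi\in\Xi\mid\xi^k=a\}$. In the notation of [1], this is $\{a\}\times\Lambda_k^\Xi(a)$. The measure $\sigma$ is *laminary* if, for $1\le k<N$:

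a) whenever $S\subset\Xi$ and $S^k$ are Borel and $\sigma(S)=1$, the set $S\cap\Gamma_k(a)$ is dense in $\Gamma_k(a)$ for almost every $a\in S^k$, with respect to the law of $\xi^k$;

b) the multifunction $\Gamma_k$ is continuous on $\Xi^k$.

For $k=0$, let $\Xi^0$ be a single point and $\Gamma_0=\Xi$. Both conditions then hold automatically, since $\Xi$ is the support of $\sigma$.

We also use Berge's maximum theorem [10, Chapter VI]. Let $T$ and $V$ be compact metric spaces, let $\varphi:T\times V\to R$ be continuous, and let $\Gamma$ be a continuous multifunction from $T$ to $V$ with nonempty compact values. Then $\max_{v\in\Gamma(\tau)}\varphi(\tau,v)$ is continuous in $\tau$, and so is the maximizer if it is always unique. The same holds for minima.

**THEOREM 3.** *Let $\sigma$ be laminary, and let $h:\Xi\times B\to R$ be continuous, and convex in its second argument. Let $x$ be a rule and $c\in R$.*

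*(i) If $h(\xi,x(\xi))\le c$ almost everywhere, then some rule $\bar x$, equal to $x$ almost everywhere, satisfies $h(\xi,\bar x(\xi))\le c$ everywhere.*

*(ii) Suppose $h(\xi,x(\xi))\le c$ everywhere. Then for every $\delta>0$ and every finite Borel measure $\mu$ on $\Xi$, there are continuous rules $z^{(j)}$ that converge to $x$ $\mu$-almost everywhere and satisfy $h(\xi,z^{(j)}(\xi))\le c+\delta$ everywhere.*

*Proof.* Replacing $h$ by $\max\{h-c,0\}$, we may assume that $h\ge0$ and $c=0$.

*Going backward*, put $h_N=h$ and, for $k=N,\dots,1$,

$$\begin{aligned}q_k(\xi^k,u^{k-1})&=\min_{v\in B_k}h_k(\xi^k,u^{k-1},v),\\ h_{k-1}(a,u^{k-1})&=\max_{\eta\in\Gamma_{k-1}(a)}q_k(\eta^k,u^{k-1}).\end{aligned}\tag{6}$$

Thus $h_k$ is the worst final violation, given the history through stage $k$, when the remaining decisions are made as well as possible. These functions are nonnegative. They are convex in the decisions, since partial minimization and maximization preserve convexity. They are continuous by b) and Berge's theorem.

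We claim that

$$h_k(\xi^k,x^k(\xi^k))=0,\qquad k=0,\dots,N,\tag{7}$$

for almost every $\xi$ in case (i), and for every $\xi$ in case (ii).

For $k=N$ this is the hypothesis. Suppose it is true for some $k\ge1$. In case (i), inner regularity gives a countable union $S$ of compact sets, with $\sigma(S)=1$, on which the $k$th equation holds. Its projection $S^{k-1}$ is Borel and has full measure, so by a) the set $S\cap\Gamma_{k-1}(a)$ is dense in $\Gamma_{k-1}(a)$ for almost every $a\in\Xi^{k-1}$. In case (ii), take $S=\Xi$, and this is true for every $a$.

For such $a$, the continuous function $\eta\mapsto q_k(\eta^k,x^{k-1}(a))$ vanishes on $S\cap\Gamma_{k-1}(a)$, because there we may take $v=x_k(\eta^k)$ in (6). It therefore vanishes on $\Gamma_{k-1}(a)$, which gives the equation for $k-1$. This proves (7). In particular, the constant $h_0$ is $0$.

*Going forward*, for $t>0$ and $w_k\in B_k$ define

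$$p_k^t(\xi^k,u^{k-1},w_k)=\operatorname*{argmin}_{v\in B_k}\ \big\{h_k(\xi^k,u^{k-1},v)+t|v-w_k|^2\big\}.\tag{8}$$

The minimizer is unique by strict convexity, so $p_k^t$ is continuous by Berge's theorem. Let $p_k^0$ be the point nearest to $w_k$ in the compact convex set of minimizers of $h_k(\xi^k,u^{k-1},\cdot)$ on $B_k$.

Let $d=\operatorname{diam}B$. Comparing $p_k^t$ with $p_k^0$ in (8) gives $|p_k^t-w_k|\le|p_k^0-w_k|$ and, for all $t\ge0$,

$$h_k(\xi^k,u^{k-1},p_k^t)\le q_k(\xi^k,u^{k-1})+td^2\le h_{k-1}(\xi^{k-1},u^{k-1})+td^2.\tag{9}$$

Every cluster point of $p_k^t$ as $t\downarrow0$ is thus a minimizer no farther from $w_k$ than $p_k^0$, and so equals $p_k^0$. Hence $p_k^0$ is Borel, being a pointwise limit of continuous functions.

For $t\ge0$, $\xi\in\Xi$ and $w\in B$, define $u=R_t(\xi,w)$ successively by

$$u_k=p_k^t(\xi^k,u^{k-1},w_k),\qquad k=1,\dots,N.$$

Then $u_k$ is a Borel function of $(\xi^k,w^k)$, continuous if $t>0$. Substituting a rule for $w$ therefore yields a rule. Adding the inequalities (9) and using $h_0=0$, we get

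$$h(\xi,R_t(\xi,w))\le Ntd^2\qquad\text{for all }\xi\in\Xi,\ w\in B.\tag{10}$$

Furthermore,

$$R_t(\xi,x(\xi))=x(\xi)\qquad\text{wherever (7) holds}.\tag{11}$$

Indeed, at each successive stage the choice $v=x_k(\xi^k)$ makes both $h_k$ and $|v-w_k|$ vanish.

*For (i)*, take $\bar x(\xi)=R_0(\xi,x(\xi))$ and apply (10) and (11).

*For (ii)*, fix $t>0$ with $Ntd^2\le\delta$. Approximate each $x_k$ by continuous functions on $\Xi^k$, in $\mathcal L^1$ of the image of $\mu$. Projecting onto $B_k$ and passing to a subsequence, we obtain continuous rules $w^{(j)}$ that converge to $x$ $\mu$-almost everywhere. The rules

$$z^{(j)}(\xi)=R_t(\xi,w^{(j)}(\xi))$$

are continuous and satisfy the required bound by (10). They converge $\mu$-almost everywhere to $R_t(\xi,x(\xi))$, which is $x(\xi)$ by (11). ∎

We can now prove the theorem of Rockafellar and Wets [1, Theorem 4].

**THEOREM 4.** *Under the standing assumptions, let $\sigma$ be laminary, let $(P_{\mathcal L})$ be strictly feasible, and let $\operatorname{int}X\ne\emptyset$. Then*

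$$\min(P)=\min(P_{\mathcal L})=\inf(P_{\mathcal C})=\max(D)=\max(D_{\mathcal C})=\sup(D_{\mathcal L}),$$

*and the common value is finite.*

*Proof.* Choose $e\in\operatorname{int}X$ and put

$$\gamma(u)=\inf\{\lambda>0\mid u-e\in\lambda(X-e)\}-1,\qquad H=\max\{\gamma,f_1,\dots,f_m\}.$$

Then $\gamma$ is finite and convex, $\gamma(e)=-1$, and

$$X=\{u\mid\gamma(u)\le0\},\qquad D(\xi)=\{u\mid H(\xi,u)\le0\}.$$

Theorem 3(i), with $h=H$ and $c=0$, turns a solution of $(P_{\mathcal L})$ into a rule feasible for $(P)$ with the same cost. With Theorem 1, this shows that $\min(P)=\min(P_{\mathcal L})=\sup(D_{\mathcal L})$ and that this value is finite.

Moving the strictly feasible rule $\tilde x$ slightly toward $e$ gives a rule with $H\le-\beta$ almost everywhere, for some $\beta>0$, because the functions $f_i(\cdot,e)$, $i\ge1$, are bounded. By Theorem 3(i), there is a rule $\hat x$ with $H(\xi,\hat x(\xi))\le-\beta$ everywhere.

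Now let $h$ be either $H$ or $\gamma$, let $y\in\mathcal Y$, and let $x$ be a rule with $h\le0$ everywhere. For $0<\theta<1$, the rule $(1-\theta)x+\theta\hat x$ has $h\le-\theta\beta$ everywhere. Apply Theorem 3(ii) to it, with $\delta=-c=\theta\beta$ and $\mu=\sigma+y_1+\dots+y_m$. By (4), we obtain continuous rules $z^{(j)}$ with $h\le0$ everywhere and

$$\lim_jL(z^{(j)},y)=L\big((1-\theta)x+\theta\hat x,\,y\big)\le(1-\theta)L(x,y)+\theta L(\hat x,y).$$

Letting $\theta\downarrow0$, we see that the infimum of $L(\cdot,y)$ subject to $h\le0$ is the same over continuous rules as over all rules. For $h=H$ and $y=0$, this says that $\inf(P_{\mathcal C})=\min(P)$. For $h=\gamma$, it says that $g_{\mathcal C}=g$, so $(D_{\mathcal C})$ and $(D)$ are the same problem.

Finally, Theorem 2 and (5) give

$$\min(P_{\mathcal L})\le g_{\mathcal C}(\bar y)=g(\bar y)\le\sup(D)\le\min(P)=\min(P_{\mathcal L}).$$

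Hence $\bar y$ solves both $(D)$ and $(D_{\mathcal C})$, with the stated value. ∎

**COROLLARY.** *Under the hypotheses of Theorem 4, $L$ has a saddle point on $\mathcal X\times\mathcal Y$. A pair $(x,y)$ is a saddle point exactly when $x$ solves $(P)$ and $y$ solves $(D)$.*

*Proof.* A pair is a saddle point exactly when both inequalities in (5) are equalities. Since $\min(P)=\max(D)$ is finite, this happens exactly when both members are optimal. ∎
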